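# How Far Llull and Copeland Voting Resist Approximate Candidate Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In constructive control by adding or deleting candidates, an election's chair changes the candidate set so that a preferred candidate wins. Faliszewski, Hemaspaandra, Hemaspaandra, and Rothe [FHHR08] proved that it is NP-hard to do so with the fewest changes in Copeland$^\alpha$ elections, where $\alpha$ is the reward for a head-to-head tie. We ask how far this resistance extends when the chair settles for an approximately smallest change.

Let $m$ be the number of candidates. For deleting candidates in Llull's system ($\alpha=1$), in the nonunique-winner model, we give a polynomial-time algorithm with ratio $O(m^{1/3}\log^2 m)$, and we prove that ratio $m^{1/3-\varepsilon}$ is unattainable for every $\varepsilon>0$ unless P = NP. The lower bound also holds in the unique-winner model, where our algorithmic bound is $O(\sqrt m)$.

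The answer depends on ties. In both winner models, deleting candidates is NP-hard to approximate within $m^{1-\varepsilon}$ for each rational $\alpha$ with $0<\alpha<1$, yet ratio $O(m^{1/4}\log^2 m)$ is attainable when no contest is tied. Adding candidates is NP-hard to approximate within $m^{1-\varepsilon}$ in Llull's system, yet ratio $O(\sqrt{m\log m})$ is attainable in Copeland$^0$.

## 1 Introduction

### 1.1 Background: Llull, Copeland, and Ties

One of the oldest ways to choose among several candidates is to hold a majority vote on each pair and count victories. Ramon Llull described such a procedure in the thirteenth century, and Copeland proposed one in 1951. They differ in how a tied contest is scored. Llull gives both sides a point, while the usual reading of Copeland gives each half a point.

Faliszewski et al. [FHHR08] placed both procedures in the family Copeland$^\alpha$, in which a tie is worth $\alpha$. They classified every standard control problem for every rational $\alpha\in[0,1]$. The value of $\alpha$ affects just one entry of their classification: constructive control by adding an unlimited number of candidates is in P for $\alpha\in\{0,1\}$ and is NP-complete otherwise. Constructive control by adding or deleting a limited number of candidates is NP-complete for every $\alpha$.

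### 1.2 Control and Approximation

Bartholdi, Tovey, and Trick [BTT92] proposed computational hardness as a defense against control. But a chair who could always find a nearly cheapest attack would have little to fear from NP-hardness. The strength of the defense therefore depends on how much an efficient chair must overpay.

The resistance of Copeland$^\alpha$ to adding and deleting candidates has been strengthened in two other directions. Betzler and Uhlmann [BU09] proved W[2]-completeness with respect to the number of changes, and Chen et al. [CFNT17] proved NP-hardness for a constant number of voters.

Approximate control was first studied by Brelsford [Bre07]. Bui et al. [BCLN25] recently treated plurality, approval, and Condorcet voting. For deleting candidates under plurality they obtain ratio $O(m)$ and a conditional lower bound with exponent $1/4$. Closest to our deletion problem is the task of making a given vertex of an undirected graph the one of largest or smallest degree by deleting other vertices. For it, Mishra, Pananjady, and Devi [MPD13] give a conditional logarithmic lower bound, and logarithmic ratios in special cases. For a different attack on Copeland elections, shift bribery, Faliszewski, Manurangsi, and Sornat [FMS19] prove almost-polynomial inapproximability under the Exponential Time Hypothesis.

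For deleting candidates in Copeland$^\alpha$, and for adding them when $\alpha\in\{0,1\}$, we know of no earlier ratio $m^{1-\Omega(1)}$ and no earlier lower bound $m^{\Omega(1)}$.

### 1.3 Outline of the Results

The *exponent* of a control problem is the infimum of all $\beta$ for which a polynomial-time algorithm achieves ratio $O(m^\beta)$.

**Theorem 1.1.** *Assume* P ≠ NP. *The exponents of constructive control by deleting and by adding candidates in Copeland$^\alpha$ are as shown in Table 1. Unless marked otherwise, each entry holds in both winner models. The upper bounds need no assumption.*

| Elections | Deleting candidates | Adding candidates |
|---|---|---|
| $\alpha=1$, nonunique winner | **exactly 1/3** | **exactly 1** |
| $\alpha=1$, unique winner | between 1/3 and 1/2 | **exactly 1** |
| rational $\alpha$, $0<\alpha<1$ | **exactly 1** | no finite ratio (from [FHHR08]) |
| $\alpha=0$ | at most 1/3 | at most 1/2 |
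| any $\alpha$, no tied contests | at most 1/4 | at most 1/2 |

*Table 1: Approximation exponents. The last row covers all elections with an odd number of voters.*

Our main result is the first entry. If deleting $k$ candidates suffices to make $p$ a Llull winner, then an efficient chair can succeed with $O(k^{3/2}\log^2m)$ deletions, and the power $3/2$ cannot be lowered unless P = NP. Since the chair never deletes more than $m$ candidates, the worst case is $k\approx m^{2/3}$, where the ratio is about $m^{1/3}$.

The table also shows that tie values which look alike in [FHHR08] offer different degrees of protection. Unless P = NP, Copeland$^{0.5}$ resists deletion better than Llull does, and Llull resists addition better than Copeland$^0$ does. Moreover, the greedy algorithm of [FHHR08] for unlimited addition in Llull elections already has the optimal exponent, although it makes no attempt to add few candidates.

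Deletion is delicate because removing one rival can create new ones. Our algorithm follows this cascade but tolerates rivals whose lead is about $\sqrt k$. A reweighting scheme ensures that it makes only about $\sqrt k$ mistakes, which is few enough that they cause no further ones.

Our lower bound simulates a monotone circuit by such a cascade. The chair can override any gate, but a gate represented by $w$ candidates costs $w$ deletions to switch off and about $w^2$ to override. We vary $w$ across the circuit so that overriding is about equally expensive on every level. The reductions are deterministic and do not use the PCP theorem.

### 1.4 Organization

Section 2 gives definitions and a covering lemma. Section 3 presents the algorithms and Section 4 the lower bounds. Section 5 lists the cases that remain open.

## 2 Preliminaries

### 2.1 Elections

An election $(C,V)$ has a candidate set $C$ and a collection $V$ of voters. A *rational* voter submits a linear order. An *irrational* voter submits an arbitrary preference on each pair. Candidate $c$ *defeats* $d$ if a strict majority prefers $c$ to $d$, and they *tie* if neither defeats the other.

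Fix a rational $\alpha\in[0,1]$. Let $\mathit{pts}(c,d)$ be $1$, $\alpha$, or $0$ according to whether $c$ defeats, ties, or loses to $d$. The Copeland$^\alpha$ score of $c$ is $\sum_{d\ne c}\mathit{pts}(c,d)$.

In the *nonunique-winner model*, $p$ *wins* if no candidate has a higher score. In the *unique-winner model*, $p$ wins if all other candidates have lower scores. We set $\theta=0$ in the first model and $\theta=1$ in the second.

By McGarvey's theorem [McG53], any pattern of defeats and ties can be realized in polynomial time by rational voters. Two irrational voters also suffice [FHHR08]. Our reductions specify only this pattern, and our algorithms read only this pattern. Thus all results hold for both kinds of voters.

A *padding group* of size $2t+1$ consists of $2t+1$ candidates arranged in a circle, each defeating the next $t$. Each member wins $t$ and loses $t$ contests inside the group.

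### 2.2 Control Problems

**Name:** Min-CCDC (constructive control by deleting candidates).
**Given:** An election $(C,V)$ and a candidate $p\in C$.
**Goal:** Find a smallest $X\subseteq C-\{p\}$ such that $p$ wins $(C-X,V)$.

**Name:** Min-CCAC (constructive control by adding candidates).
**Given:** A candidate set $C$, a disjoint set $D$ of spoilers, voters $V$ over $C\cup D$, and a candidate $p\in C$.
**Goal:** Find a smallest $X\subseteq D$ such that $p$ wins $(C\cup X,V)$.

Any set $X$ that makes $p$ win is a *solution*, and $\mathit{opt}$ is the least size of a solution. The number $m$ counts all candidates, including spoilers. Our algorithms first test whether $p$ already wins, so we assume $\mathit{opt}\geq1$ when analyzing them.

### 2.3 Approximation and Greedy Covering

An algorithm has *ratio* $\rho$ if it returns a solution of size at most $\rho\cdot\mathit{opt}$ whenever a solution exists.

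Deleting everyone but $p$ gives ratio $m$ for Min-CCDC. For $\alpha\in\{0,1\}$, the algorithm of [FHHR08, Theorem 4.11] finds a solution to Min-CCAC if there is one, and so has ratio $m$. For $0<\alpha<1$, it is NP-hard to decide whether Min-CCAC has any solution [FHHR08, Theorem 4.10], so no ratio is attainable in polynomial time unless P = NP.

We will use the standard analysis of greedy covering (see, e.g., [Wol82]) in the following form. There are *items* $j$ with costs $w_j\in[1,w]$, and there are at most $m$ *clients*. Client $c$ has a set $J(c)$ of items and a *demand* $d(c)\in\{0,\dots,m\}$. For a vector $y$ with entries $y_j\in[0,1]$, write $y(S)=\sum_{j\in S}y_j$. The *cost* of $y$ is $\sum_j w_jy_j$, and its *deficit* is
$$\sum_c\max\{0,\ d(c)-y(J(c))\}.$$
We identify sets of items with their indicator vectors.

**Lemma 2.1.** *Given an integer $\delta\ge0$, a polynomial-time algorithm returns a set of items with the following guarantee. If some vector $y$ has cost at most $K$ and deficit at most $\delta$, then the set has cost at most $2K\ln m+w$ and deficit at most $\delta$.*

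**Proof.** Repeatedly add the item with the greatest decrease in deficit per unit of cost. Stop when the deficit is at most $\delta$ or no item helps.

Suppose the current set $G$ has deficit $\Delta>\delta$. Let $U$ be the set of clients with unmet demand, and let $g_j$ be the decrease offered by item $j\notin G$. Then
$$\sum_{j\notin G}y_jg_j=\sum_{c\in U}y(J(c)-G)\ \ge\ \sum_{c\in U}\bigl(y(J(c))-\|J(c)\cap G\|\bigr)\ \ge\ \Delta-\delta .$$
Hence the chosen item satisfies $g_j/w_j\ge(\Delta-\delta)/K$, and it multiplies $\Delta-\delta$ by at most $e^{-w_j/K}$. This quantity starts at no more than $m^2$ and is at least $1$ before the last step. So all items but the last cost at most $2K\ln m$ in total. ❑

## 3 Approximation Algorithms

Throughout this section, either $\alpha\in\{0,1\}$ or no contest is tied. Thus $\mathit{pts}$ takes only the values $0$ and $1$.

Each algorithm uses a guess $k$ for $\mathit{opt}$. It tries every $k\in\{1,\dots,m\}$ and returns the smallest solution it finds, so we analyze only the run with $k=\mathit{opt}$.

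### 3.1 Control via Deleting Candidates

**Theorem 3.1.** *A solution to Min-CCDC of size $O(\mathit{opt}^{3/2}\log^2m)$ can be found in polynomial time for Llull in the nonunique-winner model. The same holds in both winner models for Copeland$^0$ and for elections without tied contests. The resulting ratio is $O(m^{1/3}\log^2m)$.*

We prove Theorem 3.1 via Lemmas 3.2 and 3.3. First we split the candidates other than $p$ into
$$A=\{a\mid \mathit{pts}(p,a)=0\}\qquad\text{and}\qquad B=\{b\mid \mathit{pts}(p,b)=1\}.$$
For $c\neq p$, let
$$A(c)=\{a\in A-\{c\}\mid\mathit{pts}(c,a)=1\},\qquad B(c)=\{b\in B-\{c\}\mid\mathit{pts}(c,b)=0\}.$$
For $X\subseteq C-\{p\}$ and $c\neq p$, whether or not $c\in X$, define
$$\mathit{lead}_X(c)=\|A(c)-X\|-\|B(c)-X\|+\mathit{pts}(c,p)-\mathit{pts}(p,c)+\theta. \tag{1}$$

Call $c$ *remaining* if $c\notin X\cup\{p\}$. For a remaining $c$, the lead is $c$'s score minus $p$'s score plus $\theta$ in $(C-X,V)$. So $X$ is a solution exactly if no remaining candidate has a positive lead.

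Deleting a member of $A$ never raises a lead, and deleting a member of $B$ never lowers one. The *excess* $\Phi(X)$ is the sum of the positive leads of the remaining candidates. Each lead is at most $m$, so $\Phi(X)\le m^2$.

In all cases covered by Theorem 3.1, we have
$$\mathit{pts}(c,p)-\mathit{pts}(p,c)+\theta\le0\quad\text{for every }c\in B. \tag{2}$$
Indeed, either $\theta=0$, or $p$ defeats every member of $B$.

**Lemma 3.2.** *If (2) holds, then any $X\subseteq C-\{p\}$ can be extended in polynomial time to a solution of size at most $\|X\|+\Phi(X)$.*

**Proof.** Take a remaining $c$ with positive lead. If $c\in A$, delete $c$. Otherwise $A(c)-X$ is nonempty by (1) and (2), and we delete one of its members. Either step lowers the excess by at least one, and we repeat. ❑

The next lemma finds a set of deletions that leaves only small leads and removes few members of $B$ by mistake. Its proof uses iterative reweighting in the style of Clarkson [Cla95].

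**Lemma 3.3.** *Given integers $1\le\sigma\le k\le m$, one can compute in polynomial time a list of subsets of $C-\{p\}$, each of size $O(k^2\sigma^{-1}\log^2m)$, with the following property. For every solution $X^*$ of size at most $k$, some listed set $X$ satisfies:*

1. *$\|(X\cap B)-X^*\|\le\sigma$, and*
2. *$\mathit{lead}_X(c)\le\sigma$ for every remaining $c$.*

**Proof.** Give each $a\in A$ the weight $y_a=1/m$. Perform $T=\lceil3k^2\log_2(2m)/\sigma\rceil$ rounds, each with three steps.

1. *Cover.* For every $c\ne p$, set $d(c)=\lfloor y(A(c))\rfloor$. Using Lemma 2.1 with unit costs and $\delta=0$, find $Y\subseteq A$ such that $\|Y\|\le2y(A)\ln m+1$ and $\|Y\cap A(c)\|\ge d(c)$ for all $c\neq p$.

2. *Cascade.* Start with $Z=\emptyset$. While $\|Z\|\le2k$ and some $c\notin Y\cup Z\cup\{p\}$ has $\mathit{lead}_{Y\cup Z}(c)>\sigma$, insert $c$ into $Z$. Then put $Y\cup Z$ on the list.

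3. *Reweight.* Let $A'(c)=\{a\in A(c)\mid y_a<1\}$. For all $a\in A$, compute
$$g_a=\frac1{3k}\sum_{c\in Z:\ a\in A'(c)}\frac1{\lfloor y(A'(c))\rfloor+1}.$$
Then replace each $y_a$ by $\min\{1,\ y_a(1+g_a)\}$.

The weights are rationals of polynomial length, so the procedure runs in polynomial time. Since $\|Z\|\le2k+1\le3k$, we have $0\le g_a\le1$ and $\sum_a y_ag_a\le1$. Thus $y(A)\le1+T$ throughout, which gives the size bound.

Fix $X^*$. In a given round, call $c\in Z$ *underserved* if $\|X^*\cap A(c)\|>d(c)$. We claim that some round has at most $\sigma$ underserved candidates.

Because $d(c)=\|A(c)-A'(c)\|+\lfloor y(A'(c))\rfloor$, an underserved $c$ satisfies
$$\|X^*\cap A'(c)\|\ge\lfloor y(A'(c))\rfloor+1 .$$
So a round with more than $\sigma$ underserved candidates has $\sum_{a\in X^*\cap A}g_a>\sigma/(3k)$.

On the other hand, $1+g\ge2^g$ for $g\in[0,1]$. Hence, for each $a$, the values $g_a$ sum to at most $\log_2m$ over the rounds that end with $y_a<1$. The round in which $y_a$ reaches $1$ adds at most $1$, and later rounds add nothing. If the claim failed, we would get $T\sigma/(3k)<k\log_2(2m)$, contrary to the choice of $T$.

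Consider a round with at most $\sigma$ underserved candidates. We show, by induction on the order of insertion, that every $c\in Z$ that is not underserved belongs to $X^*$. Let $Z'$ be the set of candidates inserted before $c$. By induction, $\|Z'-X^*\|\le\sigma$. Also, $\|A(c)\cap X^*\|\le d(c)\le\|A(c)\cap Y\|$. Therefore (1) gives
$$\mathit{lead}_{X^*}(c)\ \ge\ \mathit{lead}_{Y\cup Z'}(c)-\sigma\ >\ 0 .$$
Since $X^*$ is a solution, $c\in X^*$.

It follows that $\|Z-X^*\|\le\sigma$, which gives property 1. Moreover, $\|Z\|\le k+\sigma\le2k$, so the cascade stopped because no remaining candidate had a lead above $\sigma$. This is property 2. ❑

**Proof of Theorem 3.1.** Apply Lemma 3.3 with $\sigma=\lceil\sqrt k\rceil$. For each listed $X$, form a covering instance with two kinds of items.

- Each $a\in A-X$ is an item of cost $1$. Choosing it means deleting $a$.
- Each $r\in X\cap B$ with $\mathit{lead}_X(r)\le2k$ is an item of cost $2k$. Choosing it means reinstating $r$.

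The clients are the remaining candidates. Client $c$ has demand $\max\{0,\mathit{lead}_X(c)\}$, and $J(c)$ consists of the items in $A(c)\cup B(c)$. Choosing an item of $J(c)$ lowers $c$'s lead by exactly one, and no item raises any lead. Run Lemma 2.1 with $\delta=k\sigma$, carry out the chosen deletions and reinstatements, and finish with Lemma 3.2.

For the analysis, let $X^*$ be an optimal solution and let $X$ have both properties of Lemma 3.3. Put
$$Y^*=(X^*\cap A)-X\qquad\text{and}\qquad R^*=(X\cap B)-X^*.$$
Each $r\in R^*$ survives $X^*$, and so
$$\mathit{lead}_X(r)\le\mathit{lead}_{X^*}(r)+\|Y^*\|+\|R^*\|\le k+\sigma\le2k.$$
Thus $Y^*\cup R^*$ is a set of items. Its cost is at most $k+2k\sigma\le3k\sigma$.

The set $(X\cup Y^*)-R^*$ contains $X^*\cap A$, and its intersection with $B$ lies in $X^*$. Under it, every lead is therefore at most its value under $X^*$. So $Y^*\cup R^*$ meets the demands of all clients outside $X^*$. At most $k$ clients lie in $X^*$, each with demand at most $\sigma$. Hence the deficit of $Y^*\cup R^*$ is at most $k\sigma$.

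Lemma 2.1 now yields deletions $Y'$ and reinstatements $R$ with deficit at most $k\sigma$ and
$$\|Y'\|+2k\|R\|\le6k\sigma\ln m+2k.$$
Each reinstated candidate has lead at most $2k$, so the excess of $(X\cup Y')-R$ is at most $k\sigma+2k\|R\|$. The final solution has size at most
$$\|X\|+\|Y'\|+2k\|R\|+k\sigma=O(k^{3/2}\log^2m).$$

If $\mathit{opt}\le m^{2/3}$, the ratio is $O(m^{1/3}\log^2m)$. Otherwise every solution is within a factor $m^{1/3}$ of optimal. ❑

Without ties, small leads are cheaper to remove, and we can afford a larger $\sigma$.

**Theorem 3.4.** *For elections without tied contests, Min-CCDC has a polynomial-time algorithm with ratio $O(m^{1/4}\log^2m)$, in both winner models.*

**Proof.** If $k<m^{1/4}$, use Theorem 3.1. Otherwise apply Lemma 3.3 with $\sigma=\lceil k/m^{1/4}\rceil$. Each listed set $X$ has size $O(km^{1/4}\log^2m)$. For each listed $X$ with property 2, repeatedly delete the member of $A$ that lowers the excess most, until $\Phi(X)\le4\sigma\sqrt m$. Then apply Lemma 3.2.

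Consider a step, and let $U$ be the set of remaining candidates with positive lead. These leads are at most $\sigma$, so $t=\|U\|$ satisfies $t\ge\Phi(X)/\sigma>4\sqrt m$.

For each pair in $U\cap A$, the loser lies in $A(c)-X$, where $c$ is the winner. For each pair in $U\cap B$, the winner lies in $B(c)-X$, where $c$ is the loser. Further, (1) and (2) give $\|A(c)-X\|>\|B(c)-X\|$ for $c\in U\cap B$. Hence
$$\sum_{c\in U}\|A(c)-X\|\ \ge\ \binom{\|U\cap A\|}2+\binom{\|U\cap B\|}2\ \ge\ \frac{t^2}{16}.$$
Some deletion therefore lowers the excess by at least $t^2/(16m)\ge\Phi(X)/(4\sigma\sqrt m)$.

Thus there are $O(\sigma\sqrt m\log m)$ steps, and Lemma 3.2 adds at most $4\sigma\sqrt m$ deletions. Since $\sigma\sqrt m\le2km^{1/4}$, the ratio follows. ❑

For Llull in the unique-winner model, (2) fails whenever $p$ ties another candidate. Here we obtain a weaker bound.

**Theorem 3.5.** *For Llull in the unique-winner model, Min-CCDC has a polynomial-time algorithm with ratio $O(\sqrt m)$.*

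**Proof.** Start with $Z=\emptyset$. While some $c\notin Z\cup\{p\}$ has
$$\mathit{lead}_Z(c)>\min\{k,\ \|A(c)-Z\|\},$$
insert $c$ into $Z$. Let $X^*$ be an optimal solution. If $Z\subseteq X^*$ before an insertion, then
$$\mathit{lead}_{X^*}(c)\ge\mathit{lead}_Z(c)-\|A(c)\cap(X^*-Z)\|>0,$$
and so $c\in X^*$. Thus $Z\subseteq X^*$ at the end.

Now let the members of $A-Z$ be items of unit cost. Give each remaining $c$ the set $A(c)-Z$ and the demand $\max\{0,\mathit{lead}_Z(c)\}$. Each demand is at most $k$ and can be met.

The set $(X^*\cap A)-Z$ meets the demands of all clients outside $X^*$, so its deficit is at most $k^2$. Lemma 2.1 attains deficit at most $k^2$ with $O(k\log m)$ items, and at most $k^2$ further items meet all demands. Together with $Z$, these form a solution of size $O(k^2+k\log m)$. The ratio is $O(\min\{k+\log m,\ m/k\})=O(\sqrt m)$. ❑

### 3.2 Control via Adding Candidates

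**Theorem 3.6.** *For Copeland$^0$, and for elections without tied contests, Min-CCAC has a polynomial-time algorithm with ratio $O(\sqrt{m\log m})$, in both winner models.*

**Proof.** As in [FHHR08], discard the spoilers that give $p$ no point, since removing them from a solution leaves a solution. For $c\neq p$, let $d(c)$ be $c$'s score minus $p$'s score plus $\theta$ in $(C\cup\{c\},V)$, or $0$ if that number is negative. Let $J(c)$ be the set of spoilers $c'\ne c$ with $\mathit{pts}(c,c')=0$. Then $X$ is a solution exactly if
$$\|X\cap J(c)\|\ge d(c)\quad\text{for every }c\in(C\cup X)-\{p\}.$$

Repeatedly discard any spoiler $c$ with $d(c)>\min\{k,\|J(c)\|\}$, and update the sets $J$. No member of an optimal solution is ever discarded. By Lemma 2.1, we can then find a set $X$ of $O(k\log m)$ spoilers that meets the demands of $C-\{p\}$.

Let $U$ be the set of spoilers outside $X$ whose demands $X$ does not meet. Their total unmet demand $\Delta$ is at most $k\|U\|$. Of any two spoilers, at least one gets no point from the other. So if $U\ne\emptyset$, some member of $U$ lies in $J(c)$ for at least $(\|U\|-1)/2$ candidates $c\in U$. Moving it into $X$ lowers $\Delta$ by at least $(\|U\|+1)/2\ge\Delta/(2k)$. After $O(k\log m)$ such moves, $U$ is empty.

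Finally, for each member of the current $X$, add at most $k$ spoilers to meet its demand. The demands of these new spoilers are already met. The solution has size $O(k^2\log m)$, so the ratio is $O(\min\{k\log m,\ m/k\})=O(\sqrt{m\log m})$. ❑

## 4 Resistance to Approximation

The main result of this section shows that Theorem 3.1 has the best possible exponent for Llull.

**Theorem 4.1.** *Let $\varepsilon>0$. Unless* P = NP, *no polynomial-time algorithm for Llull Min-CCDC has ratio $O(m^{1/3-\varepsilon})$, and none always finds a solution of size $O(\mathit{opt}^{3/2-\varepsilon})$. This holds in both winner models.*

Section 4.1 builds the circuits that we need, and Section 4.2 turns them into Llull elections. Section 4.3 treats $0<\alpha<1$.

### 4.1 Constructing Circuits

A *circuit* is a directed acyclic graph of *gates*, one of which is the *output*. Each gate $v$ has at most two children and a threshold $\tau(v)\in\{0,1,2\}$. Some childless gates of threshold $1$ are designated as *inputs*, and their truth values are supplied from outside. Any other gate $v$ is true if at least $\tau(v)$ of its children are true. This model includes AND, OR, and both constants. A set of inputs is *satisfying* if making exactly those inputs true makes the output true.

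We need circuits whose smallest satisfying set contains either very few inputs or a great many. Minimizing a satisfying set is known as Minimum Monotone Satisfying Assignment [ABMP01, DS04]. The gaps in those papers are too small for our purpose, so we give a direct construction. It draws on Umans's use of expanding graphs to create large gaps [Uma99] and on Marx's use of hashing inside monotone circuits [Mar13]. The expander is that of Guruswami, Umans, and Vadhan.

**Lemma 4.2** ([GUV09, Theorem 3.3]). *Let $h$ and $r$ be positive integers, and let $I$ be an irreducible polynomial of degree $n$ over $\mathbb F_q$. For $y\in\mathbb F_q$ and a polynomial $f$ over $\mathbb F_q$ of degree less than $n$, put*
$$\Gamma_y(f)=(f_0(y),\dots,f_{r-1}(y)),\qquad\text{where } f_j=f^{h^j}\bmod I.$$
*Then every set $\Lambda$ of at most $h^r$ such polynomials satisfies*
$$\sum_{y\in\mathbb F_q}\|\Gamma_y(\Lambda)\|\ \ge\ \bigl(q-(n-1)(h-1)r\bigr)\,\|\Lambda\|.$$

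When $q$ and $h$ are powers of two, each $\Gamma_y$ is additive, because squaring is additive in characteristic two. This was noted by Cheraghchi [Che10]. In this case a suitable $I$ can be found deterministically in time polynomial in $n$ and $q$ [Sho90].

**Lemma 4.3.** *Fix an integer $b\ge1$. From a 3CNF formula $\varphi$ with $n\ge2$ variables, one can compute in polynomial time a perfect square $H\ge n$ and a circuit with at most $H^{b+1}$ inputs and at most $H^{7b}$ gates such that:*

1. *if $\varphi$ is satisfiable, some satisfying set has at most $H$ inputs, and*
2. *if $\varphi$ is unsatisfiable, every satisfying set has at least $H^b$ inputs.*

**Proof.** Let $r=4b$. Let $\nu$ be the least power of two that is at least $n$, at least $r$, and at least the number of clauses. Set
$$h=\nu^r,\qquad q=\nu^{r+2},\qquad H=\nu^{4r},\qquad L=h^r=H^b.$$
Since $b$ is fixed, these numbers are polynomially bounded.

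View an assignment $w\in\mathbb F_2^n$ as the coefficient vector of a polynomial of degree less than $n$ over $\mathbb F_q$. A *feature* is either one of the maps $\Gamma_y$ or the map that restricts $w$ to the variables of one clause. There are at most $2q$ features. Each is additive and has a codomain of size at most $q^r$.

For each $i\in\{1,\dots,n\}$, each feature $e$, and each $z$ in the codomain of $e$, create a gate $x(i,e,z)$. If $i=n$, $e$ belongs to a clause, and $z$ falsifies that clause, then this gate is the constant false. Otherwise it is an input. The number of these gates is at most
$$2nq^{r+1}\le\nu^{r^2+3r+4}\le LH.$$

Choose a prime $\pi$ with $2n^2L^2<\pi\le4n^2L^2$. For $s\in\mathbb F_\pi$, the *fingerprint* of $w$ is $\kappa_s(w)=\sum_{i=1}^n w_is^i\in\mathbb F_\pi$, where each $w_i$ is read as $0$ or $1$. Two distinct assignments have the same fingerprint for at most $n$ values of $s$.

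Let $\mathbf 1_i$ be the $i$th unit vector. For $s,u\in\mathbb F_\pi$, let $\mathit{List}_0(s,u,e,z)$ be the constant that is true exactly if $u=0$ and $z=0$. For $1\le i\le n$, define
$$\begin{aligned}
\mathit{Next}_i(s,u,e,z)&=\mathit{List}_{i-1}(s,u,e,z)\ \vee\ \mathit{List}_{i-1}\bigl(s,\ u-s^i,\ e,\ z+e(\mathbf 1_i)\bigr),\\
\mathit{Pass}_i(s,u)&=\bigwedge_e\bigvee_z\bigl(\mathit{Next}_i(s,u,e,z)\wedge x(i,e,z)\bigr),\\
\mathit{List}_i(s,u,e,z)&=\mathit{Next}_i(s,u,e,z)\wedge\mathit{Pass}_i(s,u).
\end{aligned}$$
The output is $\bigwedge_s\bigvee_u\mathit{Pass}_n(s,u)$. We implement the large conjunctions and disjunctions by binary trees. The number of gates is then at most
$$8\pi^2LH\le128n^4L^5H\le H^{5b+2}\le H^{7b}.$$

Suppose $w$ satisfies $\varphi$. Let $w^{(i)}$ be $w$ with all coordinates after the $i$th set to zero. Make the inputs $x(i,e,e(w^{(i)}))$ true. There are at most $2nq\le H$ of them. By induction on $i$, the gates $\mathit{Pass}_i(s,\kappa_s(w^{(i)}))$ and $\mathit{List}_i(s,\kappa_s(w^{(i)}),e,e(w^{(i)}))$ are true for all $s$ and $e$. So the output is true.

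Conversely, suppose $T$ is a satisfying set with $\|T\|<L$. Put $\Lambda_0=\{0\}$, and for $1\le i\le n$ put
$$\Lambda_i'=\Lambda_{i-1}\cup(\Lambda_{i-1}+\mathbf 1_i),\qquad
\Lambda_i=\{w\in\Lambda'_i\mid x(i,e,e(w))\in T\text{ for every feature }e\}.$$
We have $q>(n-1)(h-1)r$. So by Lemma 4.2, any $L$ members of $\Lambda_i$ would require at least $L$ distinct inputs in $T$. Hence $\|\Lambda_i\|<L$ and $\|\Lambda'_i\|<2L$ for all $i$.

At most $n\binom{2L}2n<\pi$ values of $s$ cause a collision inside one of the sets $\Lambda'_i$. Fix an $s$ for which $\kappa_s$ is injective on each of them. We claim that $\mathit{List}_i(s,u,e,z)$ is true exactly if some $w\in\Lambda_i$ has $\kappa_s(w)=u$ and $e(w)=z$.

The claim holds for $i=0$. Assume it holds for $i-1$. Members of $\Lambda_{i-1}$ have $i$th coordinate zero, so $\mathit{Next}_i(s,u,e,z)$ is true exactly if some $w\in\Lambda'_i$ has $\kappa_s(w)=u$ and $e(w)=z$. At most one $w\in\Lambda_i'$ has fingerprint $u$. Thus $\mathit{Pass}_i(s,u)$ is true exactly if this $w$ exists and belongs to $\Lambda_i$. The claim follows for $i$.

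Since the output is true, $\mathit{Pass}_n(s,u)$ is true for some $u$, and so $\Lambda_n\ne\emptyset$. Every member of $\Lambda_n$ satisfies every clause. ❑

Next we compose the circuit with itself. This is a familiar way of enlarging a gap. What we need from it here is a gap that survives when the chair overrides gates on any level. Given a set $S$ of gates, call $v\in S$ *unsupported* if fewer than $\tau(v)$ of its children lie in $S$.

**Lemma 4.4.** *Fix an integer $b\ge1$. From a 3CNF formula $\varphi$ with $n\ge2$ variables, one can compute in polynomial time a perfect square $Q\ge n$ and a circuit whose gates are divided into levels $0,\dots,b$ such that:*

1. *The output is on level $0$, and level $\ell$ has at most $Q^{\ell+7}$ gates. The children of a gate are all on its own level or all on the next.*
2. *If $\varphi$ is satisfiable, some set of at most $Q^8$ gates contains the output and has unsupported gates only on level $b$.*
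3. *If $\varphi$ is unsatisfiable, every set of gates that contains the output has, for some $\ell$, at least $Q^{\ell-3}$ unsupported gates on level $\ell$.*

**Proof.** Take the circuit of Lemma 4.3, and put $Q=H^{b+1}$. Level $0$ is one copy of it. For $\ell<b$, each input of each copy on level $\ell$ receives one child, namely the output of a fresh copy on level $\ell+1$. It keeps its threshold $1$. Level $\ell$ has at most $Q^\ell$ copies, which gives part 1.

For part 2, fix a satisfying set of at most $H$ inputs. In the top copy, take all gates that this set makes true. Do the same in the copies attached to its members, and continue through level $b$. This uses at most $1+H+\dots+H^b\le Q$ copies, each with at most $Q^7$ gates.

For part 3, suppose that $S$ contains the output and has fewer than $Q^{\ell-3}$ unsupported gates on each level $\ell$. Let $a_\ell$ be the number of copies on level $\ell$ whose outputs lie in $S$. We show by induction that $a_\ell\ge(H^b/2)^\ell$. This holds for $\ell=0$. If it holds for $\ell$, then
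$$a_\ell\ge Q^\ell/(2H)^\ell\ge Q^{\ell-2}.$$
So at least half of these $a_\ell$ copies contain no unsupported gate.

In such a copy, the inputs that lie in $S$ form a satisfying set for the copy. Hence there are at least $H^b$ of them, and each has a child in $S$. For $\ell<b$, this gives $a_{\ell+1}\ge a_\ell H^b/2$. For $\ell=b$, it is a contradiction, since the inputs on level $b$ have no children. ❑

### 4.2 Llull Elections

A candidate's Llull score is the number of other candidates minus the number of contests that he or she loses. So $p$ wins exactly if every other candidate has at least $\theta$ more losses than $p$. Constants in the asymptotic bounds below may depend on $b$.

**Proof of Theorem 4.1.** Take the circuit of Lemma 4.4. For $0\le\ell\le b$, put
$$w_\ell=Q^{(3b-\ell)/2},$$
which is an integer because $Q$ is a square. For a gate $v$ on level $\ell$, let $u(v)=w_{\ell+1}$ if $v$ has a child on level $\ell+1$, and let $u(v)=w_\ell$ otherwise. Thus $w_\ell/Q\le u(v)\le w_\ell$.

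Besides $p$, the election has the following candidates.

1. Each gate $v$ on level $\ell$ has $w_\ell$ *clones*. Each clone of $v$ owns $\tau(v)u(v)$ *allies*.
2. Each clone of the output has $w_0$ *guards* of its own. Each guard owns one ally.
3. There is a padding group of size $2a+3$, where $a$ is the total number of allies.

Every ally has exactly one owner. We refer to clones and guards together as *rivals*. The head-to-head contests are as follows.

1. Every clone of a child of $v$ defeats every clone of $v$.
2. Every clone of the output defeats its own guards.
3. Every ally defeats $p$ and all rivals except its owner.
4. Every padding candidate defeats every ally.
5. If $\theta=1$, then $p$ defeats every rival.
6. All other contests are tied.

Since $w_0^2=Q^{3b}$ and $Q^{\ell+7}w_\ell^2=Q^{3b+7}$, we have $m=O(Q^{3b+7})$.

Suppose that $a'$ allies remain after some deletions. Then $p$ has $a'$ losses. A remaining rival $c$ has at least $a'+\theta$ losses exactly if
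$$\text{the number of remaining allies of }c\ \le\ \text{the number of remaining clones that defeat }c. \tag{3}$$
So for $p$ to win, it is necessary that every remaining rival satisfy (3). If no padding candidate is deleted, this is also sufficient, because every ally and padding candidate then has at least $a+1$ losses.

*Suppose $\varphi$ is satisfiable.* Take the set $S$ from part 2 of Lemma 4.4. Delete all clones of gates outside $S$, and all allies of clones of unsupported gates of $S$.

Every guard satisfies (3), since the output lies in $S$. A clone of an unsupported gate has no allies left. A clone of any other gate $v\in S$ is defeated by at least $\tau(v)u(v)$ remaining clones. Thus $p$ wins, and
$$\mathit{opt}\ \le\ \sum_{\ell=0}^bQ^{\ell+7}w_\ell+2Q^8w_b^2\ =\ O(Q^{2b+8}). \tag{4}$$

*Suppose $\varphi$ is unsatisfiable.* Consider any solution. Let $S$ be the set of gates that retain at least a quarter of their clones.

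If the output is not in $S$, then more than $3w_0/4$ of its clones are deleted. For each of their guards, (3) forces the deletion of the guard or of its ally. This takes more than $3Q^{3b}/4$ deletions.

Otherwise, by part 3 of Lemma 4.4, some level $\ell$ has at least $Q^{\ell-3}$ unsupported gates. Let $v$ be one of them, so that $\tau(v)\in\{1,2\}$. Each child of $v$ started with $u(v)$ clones.

- If $\tau(v)=1$, no child lies in $S$, so the children retain at most $u(v)/2$ clones in total.
- If $\tau(v)=2$, at most one child lies in $S$, so they retain at most $5u(v)/4$ clones in total.

In both cases, (3) shows that each remaining clone of $v$ has lost at least $u(v)/2$ allies. At least $w_\ell/4$ clones of $v$ remain, and no ally is shared. So the solution has size at least $Q^{\ell-3}w_\ell^2/(8Q)$.

Whether or not the output lies in $S$, we obtain
$$\mathit{opt}\ \ge\ Q^{3b-4}/8. \tag{5}$$

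We may assume $\varepsilon<1/3$. Choose $b$ so large that both
$$(2b+8)+(1/3-\varepsilon)(3b+7)\qquad\text{and}\qquad(3/2-\varepsilon)(2b+8)$$
are less than $3b-4$. Recall that $Q\ge n$. For a satisfiable formula with sufficiently many variables, (4) shows that either kind of algorithm would return a solution smaller than $Q^{3b-4}/8$. For an unsatisfiable formula, (5) shows that no such solution exists. This would decide 3SAT in polynomial time. ❑

When the chair adds candidates, gates cannot be overridden, and no clones are needed.

**Theorem 4.5.** *Let $\varepsilon>0$. Unless* P = NP, *no polynomial-time algorithm for Llull Min-CCAC has ratio $O(m^{1-\varepsilon})$. This holds in both winner models.*

**Proof.** The spoilers are the gates of the circuit in Lemma 4.4. The original candidates are $p$, a guard $g$, and a padding group of size five. The contests outside the padding group are as follows.

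1. Every gate loses to its children.
2. A gate $v$ on a level $\ell<b$ loses to exactly $2-\tau(v)$ padding candidates. A gate on level $b$ loses to exactly two.
3. Candidate $p$ loses to exactly $2-\theta$ padding candidates.
4. The guard $g$ loses to the output gate and to exactly one padding candidate.
5. All other contests are tied.

Candidate $p$ wins exactly if every other participant has at least two losses. The padding candidates always do. So a set of spoilers is a solution exactly if it contains the output and has unsupported gates only on level $b$.

By Lemma 4.4, a satisfiable formula gives a solution of size at most $Q^8$. For an unsatisfiable formula, every solution has size at least $Q^{b-3}$. Since $m=O(Q^{b+7})$ and $(b-11)/(b+7)$ tends to $1$, a sufficiently large $b$ proves the theorem. ❑

### 4.3 Tie Values Strictly Between Zero and One

If $0<\alpha<1$, deleting a candidate who ties $p$ can help $p$ against one rival and hurt $p$ against another. The division into $A$ and $B$ used in Section 3 is then unavailable, and a direct reduction gives the largest possible exponent.

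**Theorem 4.6.** *Let $\alpha$ be rational with $0<\alpha<1$, and let $\varepsilon>0$. Unless* P = NP, *no polynomial-time algorithm for Copeland$^\alpha$ Min-CCDC has ratio $O(m^{1-\varepsilon})$. This holds in both winner models.*

**Proof.** We reduce from Vertex Cover. Let $G$ be a graph with $n$ vertices, and let $k<n$ be the allowed size of a cover. By adding a constant number of isolated vertices, we ensure that
$$\beta=\frac{\alpha(n-k-\theta)}{1-\alpha}$$
is a positive integer. Let $N$ be the number of vertices plus the number of edges. Put $K=N^b$ for a constant $b$.

The candidates are $p$, the vertices, $K$ copies of each edge, and $K$ *counters*, each with $\beta$ *followers* of its own. If these are $m_0$ candidates in all, we add a padding group of size $2m_0+1$ and mark $1+\theta$ of its members. Thus $m=O(N^{b+1})$. The contests are as follows.

1. Each edge copy defeats its two endpoints.
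2. Each counter loses to all vertices and defeats its own followers.
3. Candidate $p$ and the counters defeat all padding candidates. The edge copies defeat all unmarked padding candidates.
4. The padding candidates defeat all vertices and followers.
5. All other contests are tied.

After any deletions, an edge copy's score minus $p$'s score is $(1-\alpha)(i-j)$, where $i$ of its endpoints and $j$ marked candidates remain. A counter's score minus $p$'s score is $(1-\alpha)f-\alpha n'$, where $f$ of its followers and $n'$ vertices remain.

Suppose we delete a vertex cover of size at most $k$. Then these differences are at most $-(1-\alpha)\theta$ and $-\alpha\theta$, respectively. Every vertex, follower, and padding candidate has score at most $2m_0$, while $p$ has score at least $2m_0+1$. So $p$ wins.

Conversely, consider a solution of size less than $K$. It leaves a copy of every edge. The first difference then forces $i\le j-\theta\le1$, so the deleted vertices form a cover. The solution also leaves some counter together with all its followers. The second difference then forces $n'\ge n-k$, so this cover has size at most $k$.

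Thus $\mathit{opt}\le N$ if $G$ has a cover of size at most $k$, and $\mathit{opt}\ge N^b$ otherwise. Since $(b-1)/(b+1)$ tends to $1$, the theorem follows. ❑

Theorems 3.1, 3.4, 3.5, 3.6, 4.1, 4.5, and 4.6, together with the observations in Section 2.3, prove Theorem 1.1.

## 5 Conclusions

Assuming P ≠ NP, we have determined how far three resistance results of [FHHR08] can be strengthened. The exponent is $1/3$ for deleting candidates in Llull elections with nonunique winners. In both winner models, it is $1$ for adding candidates in Llull elections, and it is $1$ for deleting candidates when $0<\alpha<1$.

The other exponents that we bound in Table 1 remain undetermined. For deleting candidates in Llull elections with unique winners, we know only that the exponent lies between $1/3$ and $1/2$. It would be interesting to learn whether the two winner models really differ here.

For Copeland$^0$ and for elections without ties, we have proved only upper bounds. Theorems 3.4 and 3.6 show that our Llull lower bounds cannot hold at full strength without ties, unless P = NP. Finding the exact exponents for an odd number of voters will therefore require a different construction.
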